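# The Square of the Degree: Tight Bounds for Designing Passive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal Directed Acyclic Graph (DAG) only up to Markov equivalence, and the remaining edges must be oriented by interventions. In passive learning, all interventions are chosen in advance under a budget. AhmadiTeshnizi, Salehkaleybar and Kiyavash find a worst-case optimal choice in time $3^n2^\Delta n^{O(1)}$, where $n$ is the number of variables and $\Delta$ is the maximum degree. We show that the cost of this problem is governed by $\Delta^2$. It can be solved in time $n^{O(\Delta^2)}$, and every pure dynamic program needs $n^{\Omega(\Delta^2)}$ operations in the worst case. An arbitrary algorithm with exponent $o(\Delta^2)$ would find $k$-cliques in time $n^{o(k)}$. A second reduction shows that sparsity stops helping at $\Delta\approx\sqrt n$. Under the Satisfiability Hypothesis, for every $0<\gamma\le1$, the optimal running time on graphs with $\Delta\le n^\gamma$ is $2^{n^{\min\{1,2\gamma\}\pm o(1)}}$.

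## 1 Introduction

A causal DAG records which variables act directly on which others. DAGs with the same conditional independencies form a Markov Equivalence Class (MEC), and experiments are needed to tell them apart. When the experiments run in parallel, their targets must be fixed before any outcome is seen. A cautious experimenter then wants an affordable set of targets that orients as many edges as possible, whichever DAG is the true one.

AhmadiTeshnizi et al. (2020) introduced LazyIter and used it to count Markov equivalent DAGs and to solve this design problem exactly. Counting has since been done in polynomial time (Wienöbst et al., 2023). For the design problem, their bound $O(3^n2^\Delta(n\Delta+\Delta^3))$ is, to our knowledge, still the best published one for general graphs. Ghassami et al. (2019) solved the case of trees with unit costs in polynomial time, and Ghassami et al. (2018) approximated the average-case objective. Lindgren et al. (2018) proved NP-hardness of a different task, the cheapest full identification by multi-node interventions. These results leave open how much of the factor $3^n$ is necessary and how much sparsity can help.

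In this paper, we answer both questions. We express the worst outcome of a design as an optimal assignment of levels to the nodes. This shows that only $O(\Delta^2)$ numbers need to be kept at each clique. We then construct graphs in which that many numbers interact. Our contributions are as follows, where $\omega$ denotes the clique number.

- We give an exact algorithm with running time $n^{O(\omega\Delta)}\le n^{O(\Delta^2)}$.
- We reduce $k$-Clique to instances with $\Delta=O(\sqrt k)$, and also to instances with $\omega=O(\log k)$. Hence the problem is W[1]-hard in $\Delta$. The construction also gives unconditional lower bounds of $n^{\Omega(\Delta^2)}$ and $n^{2^{\Omega(\omega)}}$ for pure dynamic programs.
- We give a linear-size reduction from sparse Vertex Cover to instances with $\Delta=O(\sqrt n)$. Under the Satisfiability Hypothesis, this determines the optimal power of $n$ in the exponent for every degree bound $n^\gamma$. The algorithm of AhmadiTeshnizi et al. attains that power exactly when $\gamma\ge1/2$.

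Section 2 fixes terminology and Section 3 introduces level functions. Section 4 presents the algorithm and Section 5 the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph Terminology

Throughout, $G(V,E)$ is an undirected connected chordal graph (UCCG) with $n$ nodes and $m$ edges. For a node or a set $C$, we write $N(C)$ for its neighbors outside $C$, and $N[C]=C\cup N(C)$. In a perfect elimination ordering (PEO), the earlier neighbors of each node form a clique. We use four standard facts about chordal graphs (see Blair & Peyton, 1993; Hauser & Bühlmann, 2012).

- **(C1)** Any clique, in any order, can begin a PEO.
- **(C2)** There are at most $n$ maximal cliques. They can be arranged in a *clique tree*, in which the cliques containing any given node form a subtree.
- **(C3)** If $s$ is a node and $C$ is a component of $G-N[s]$, then $N(C)$ is a clique.
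- **(C4)** If $C$ is connected and $N(C)$ is a clique, then some node of $C$ is adjacent to all of $N(C)$.

### 2.2 Causal Model

The MEC $\mathbf D(G)$ consists of the acyclic orientations of $G$ without v-structures. For a set $T\subseteq V$ of *targets*, let $\mathcal E_T(D)$ be the essential graph of $D$ given observational data and a single-node intervention on each target. We use two results of Hauser & Bühlmann (2012, Theorems 10 and 18).

- Members of $\mathbf D(G)$ that agree on all edges at $T$ have the same essential graph. This graph leaves undirected every edge on which they differ.
- $\mathcal E_T(D)$ is a chain graph with no induced $x\to y-z$ and no undirected edge at a target.

**Definition 1.** Let $u(G,T)$ be the largest number of undirected edges in $\mathcal E_T(D)$ over $D\in\mathbf D(G)$. Given $G$, nonnegative integer costs $c_v$ and a budget $b$, *Passive Design* asks for a set $T$ of cost $c(T)\le b$ that minimizes $u(G,T)$. The decision version asks whether $u(G,T)\le\theta$ is attainable.

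This is the problem solved in Section 5.2 of AhmadiTeshnizi et al. (2020). Arithmetic on costs counts as one operation.

### 2.3 Complexity Assumptions

Subexponential algorithms for 3-SAT were announced in October 2026 (see Kundu et al., 2026), so we do not assume the Exponential Time Hypothesis. Following the MIT Hardness Group et al. (2026), we use the *Satisfiability Hypothesis* (SH) of Stearns & Hunt (1990). It states that for no $\varepsilon>0$ can CNF-SAT on inputs of length $L$ be solved in time $O(2^{L^{1-\varepsilon}})$. Our reductions themselves need no assumption.

## 3 Level Functions

Given $\ell:V\to\mathbb R$, call an edge *flat* if its endpoints have the same level. Let $F(\ell)$ be the set of flat edges. The words *above*, *below*, *lower* and *rises* always refer to strict inequalities.

**Definition 2.** The map $\ell$ is a *level function* for $(G,T)$ if the following hold at every node $y$.

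- **(L1)** If $x-y-z$ is an induced path and $\ell(x)<\ell(y)$, then $\ell(y)<\ell(z)$.
- **(L2)** No flat edge at $y$ has an endpoint in $T$.

A level function is *optimal* if it maximizes $|F(\ell)|$.

The next proposition recasts the characterization of Hauser and Bühlmann.

**Proposition 1.** *$u(G,T)$ is the maximum of $|F(\ell)|$ over all level functions.*

In particular, adding targets never increases $u$.

**Lemma 1.** *Let $\ell$ satisfy (L1) at every node.*

*(a) Along an induced path, every edge after a rising edge rises.*

*(b) Let $C$ be a component of $G-N[s]$. If some node of $N(C)$ is above $s$, then all of $C$ is above all of $N(C)$.*

*(c) If $\ell$ is an optimal level function, then non-targets $x,y$ with $N[x]=N[y]$ have the same level.*

## 4 Computing an Optimal Design

Fix $T$, and let $C$ be a connected set whose neighborhood is a clique. Consider the maps on $N[C]$ that are zero on $N(C)$, are nonnegative on $C$, and satisfy (L1) and (L2) at every node of $C$. Let $\alpha_C$ be the largest number of flat edges meeting $C$ in such a map. Let $\beta_C$ be the same maximum over the maps that are positive on $C$. Thus $\alpha_V=u(G,T)$.

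A *block* is either $V$ or a component of $G-K$ for a maximal clique $K$. A *start* of a block $C$ is a pair $(K,\pi)$ such that:

- $K$ is a maximal clique with $N(C)\subseteq K\subseteq N[C]$;
- $\pi:K\to\{0,\dots,\omega\}$ is zero on $N(C)$;
- no flat edge of $\pi$ that meets $C$ has an endpoint in $T$.

The start is *strict* if $\pi$ is positive on $K\cap C$.

Recursion on a first maximal clique comes from Clique-Picking (Wienöbst et al., 2023), and recursion on blocks from Bouchitté & Todinca (2001). The additional point here is that two numbers summarize a block, up to a local correction, however its boundary is ordered.

**Proposition 2.** *For every block $C$,*

$$\alpha_C=\max_{(K,\pi)}\Big\{w(C,K,\pi)+\sum_{C'}\eta_{C'}\Big\}.\tag{1}$$

*The maximum is over starts, and $C'$ ranges over the components of $G-K$ contained in $C$. Here $\eta_{C'}=\alpha_{C'}$ if $\pi$ attains its minimum at every node of $N(C')$, and $\eta_{C'}=\beta_{C'}$ otherwise. The integer $w$ depends on $T$ only through $T\cap N[K]$ and is computable in time $\Delta^{O(\Delta)}n^{O(1)}$. The same formula over strict starts gives $\beta_C$.*

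A *state* of a maximal clique $K$ consists of a guess for $T\cap N[K]$ and integers $\hat\alpha_C,\hat\beta_C\in\{0,\dots,m\}$ for every block $C$ with $N(C)\subseteq K$. It is *admissible* for $\theta$ if two conditions hold:

- $\hat\alpha_V\le\theta$.
- Each $\hat\alpha_C$ is at least every term of (1) that uses $K$, evaluated at the guessed values. The same holds for $\hat\beta_C$ and the strict terms.

**Algorithm 1: Passive Learning on a Clique Tree**

1. Root a clique tree. Charge each node $v$ to the topmost clique $K$ with $v\in N[K]$.
2. For $\theta=0,1,\dots,m$, perform steps 3 and 4.
3. From the leaves up, compute for every clique $K$ and every admissible state $\sigma$
$$DP[K][\sigma]=c(\text{targets of }\sigma\text{ charged to }K)+\sum_{K'\text{ child of }K}\min_{\sigma'}DP[K'][\sigma'],$$
where $\sigma'$ ranges over the admissible states that agree with $\sigma$ on all shared entries.
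4. If some entry at the root is at most $b$, trace it back and return its targets.

**Theorem 1.** *Algorithm 1 solves Passive Design in time $n^{O(\omega\Delta)}$, and hence in time $n^{O(\Delta^2)}$.*

## 5 Lower Bounds for Experiment Design

Both constructions address many gadgets through subsets of a small clique. Related encodings by pairs and by subsets appear in Kowalik & Socała (2018) and Marx & Mitsou (2016). The main work is to make the worst-case DAG test exactly one constraint.

### 5.1 Small Degree

**Theorem 2.** *Deciding whether a $\nu$-node graph $\Gamma$ has a $k$-clique, where $2\le k\le\nu$, reduces in time $\nu^{O(1)}$ to Passive Design with $\Delta=O(\sqrt k)$. It also reduces in time $\nu^{O(1)}$ to Passive Design with $\omega=O(\log k)$.*

We begin with the grid encoding of Marx (2007). Each *cell* of a $k\times k$ grid must hold a pair $(x,y)$ of nodes of $\Gamma$. On the diagonal $x=y$, and elsewhere $xy$ is an edge. Horizontal neighbors must agree on $x$, and vertical neighbors on $y$. Solutions correspond to ordered cliques $(x_1,\dots,x_k)$, with cell $(j,j')$ holding $(x_j,x_{j'})$.

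A *link* is a pair of neighboring cells. There are three types of *items*: even cells and odd cells, according to the parity of $j+j'$, and links. A link and its two cells form a *triple*. Let $\mathcal J$ be the set of triples.

Number the ordered pairs of nodes from $1$ to $d=\nu^2$, and put $M=2d^2$. Each item $i$ has a set $U_i\subseteq\{0,\dots,M-1\}$ of allowed values:

- for an even cell, the numbers $e$ of its legal pairs;
- for an odd cell, the numbers $de'$, where $e'$ is a legal pair;
- for a link, the numbers $M-e-de'$, where $e$ and $e'$ are compatible legal pairs of its cells.

Since $e+de'$ determines $(e,e')$, ordered cliques correspond to choices of allowed values in which every triple sums to $M$.

Put the cells of row $j$ in layer $j$. Put a link in layer $j+1$ if the first row it meets is row $j$. Then every triple occupies exactly two consecutive layers, and each layer has at most $2k$ items of each type.

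Choose $q\ge2$ and $h$ with $q^h\ge2k$. The graph $G$ has three parts.

1. **Backbone.** For $1\le j\le k+1$, let $B_j=X_j\cup Q_j$. The set $X_j$ consists of $3h$ classes of $q$ nodes, $h$ classes for each type, and $|Q_j|=q$. Each $B_j\cup B_{j+1}$ is a clique.
2. **Items.** Each item $i$ receives a distinct set $S_i$ with one node from each class of its type and layer. Add a path $p_{i,0},\dots,p_{i,M+1}$ and join $p_{i,0}$ to $S_i$.
3. **Triples.** For a triple $J$ in layers $j$ and $j+1$, let $P_J=\bigcup_{i\in J}S_i$. Choose $t_J\in Q_{j+1}$, using each node at most $q^{h-1}$ times. Add a node $z_J$ adjacent to $P_J\cup\{t_J\}$, and hang from it a path with $\tau$ edges, called its *tail*. Here $\tau$ is one more than the total number of non-tail edges.

The sets $P_J$ are distinct and have size $3h$. Moreover, $S_i\subseteq P_J$ if and only if $i\in J$.

**Lemma 2.** *Let $T$ consist of all the sets $Q_j$ and some nodes $p_{i,a}$ with $a\ge1$. Put $a_i=a$ if the first target on the path of $i$ is $p_{i,a+1}$, and put $a_i=M+1$ if that path has no target. Then*

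$$u(G,T)=u_0+\max_{J\in\mathcal J}\sum_{i\in J}a_i,$$

*where $u_0=\tau+6h+\binom{3h}2+\binom{6hq-3h}2+(k-1)\binom{3hq}2$.*

Thus the experimenter chooses the values, and the worst case tests a triple. A budget can then force every sum to equal $M$.

**Corollary 1.** *Passive Design is W[1]-hard with parameter $\Delta$. An algorithm with running time $f(\Delta)n^{o(\Delta^2)}$ would solve $k$-Clique in time $f'(k)\nu^{o(k)}$. Under SH, no algorithm has running time $n^{2^{o(\omega)}}$.*

For dynamic programming, no hypothesis is needed. A *pure dynamic program* for $(G,\theta)$ is a circuit of binary $\min$ and $+$ gates whose inputs are the costs and the constant $0$. It must output $\min\{c(T):u(G,T)\le\theta\}$ for all costs. The circuit may depend on $G$ and $\theta$ arbitrarily. Algorithm 1 provides one with $n^{O(\Delta^2)}$ gates.

**Theorem 3.** *There is an $\varepsilon>0$ such that the following holds for every sufficiently large $r$. For arbitrarily large $n$, some pair $(G,\theta)$ with $\Delta\le r$ requires pure dynamic programs with at least $n^{\varepsilon r^2}$ gates. Likewise, for arbitrarily large $n$, some pair with $\omega\le r$ requires at least $n^{2^{\varepsilon r}}$ gates.*

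### 5.2 Large Degree

The preceding construction spends a long tail on each constraint, so $n$ is much larger than $\Delta^2$. To reach $n=O(\Delta^2)$, all constraints must share one testing mechanism.

**Theorem 4.** *Vertex Cover on a $\nu$-node graph $\Gamma$ of maximum degree three reduces in polynomial time to Passive Design with $n=O(\nu)$ and $\Delta=O(\sqrt\nu)$.*

Let $q=\lceil\sqrt{3\nu}\rceil$ and $\lambda=10^4q$. Let $X$ consist of eight classes $X_1,\dots,X_8$ of size $q$. A *transversal* contains one node of each class. We build $G$ as follows.

1. Take a clique $K=X\cup W_0\cup\{t\}$ with $|W_0|=\lambda$.
2. Add two cliques $W_1,W_2$ of size $\lambda$, and eight cliques $Y_j\cup\{t_j\}$ with $Y_j=\{y_x:x\in X_j\}$. Join each of these ten cliques completely to $K$.
3. For $x\in X$, add a node $z_x$ adjacent to $(K\setminus\{x\})\cup\{y_x\}$.
4. For $x\in X_j$, add a two-node clique $R_x$ joined completely to $K\cup\{t_j\}\cup(Y_j\setminus\{y_x\})$.
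5. Hang a path with $7\lambda/2$ edges from each $x\in X$.
6. Add *probes*, which are nodes whose neighborhoods are nonempty subsets of $X$. Each $x\in X$ may be adjacent to at most $4q$ probes.

The probes will encode $\Gamma$. The rest of the graph makes the worst case place exactly one transversal below $W_0$.

To see why, suppose a node $x$ is moved below $W_0$. This gains $7\lambda/2$ flat path edges and loses $3\lambda$ flat edges to $W_0\cup W_1\cup W_2$. It also loses $\lambda$ flat edges at $z_x$. The sets $R_x$ refund this last loss once per class. So the first such move in a class gains about $\lambda/2$, and each further move loses about $\lambda/2$.

**Lemma 3.** *Let $T$ consist of $t,t_1,\dots,t_8$ and some probes. Then*

$$u(G,T)=u_1+\max_{P\text{ transversal}}g(P),\qquad g(P)=\sum_{\substack{\text{probes }p\notin T\\N(p)\subseteq P}}|N(p)|,$$

*where $u_1$ depends only on $q$ and is computable in time $q^{O(1)}$.*

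Theorems 1 and 4 together give our main conclusion.

**Theorem 5.** *Fix $0<\gamma\le1$ and let $\rho=\min\{1,2\gamma\}$. On UCCGs with $\Delta\le n^\gamma$, Passive Design can be solved in time $2^{n^{\rho+o(1)}}$. Under SH, it cannot be solved in time $O(2^{n^{\rho-\varepsilon}})$ for any $\varepsilon>0$.*

## 6 Conclusion

The exponent $n$ in the passive learning algorithm of AhmadiTeshnizi et al. can be replaced by $O(\min\{n,\Delta^2\log n\})$. Under SH, no further power of $n$ can be saved at any degree bound $n^\gamma$. At bounded degree, the exponent $\Theta(\Delta^2)$ is unconditionally optimal for pure dynamic programs.

Our lower bounds use unequal costs, as the original problem permits, and they do not exclude a running time of $2^{o(n)}$. We leave open the corresponding bounds for unit costs and for the objective of minimizing the size of the remaining MEC.

## A Appendices

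### A.1 Proof of Proposition 1

Number the chain components of $\mathcal E_T(D)$ in topological order. By Section 2.2 and the absence of v-structures, this is a level function. Its flat edges are exactly the undirected edges.

Conversely, let $\ell$ be a level function. Orient the subgraph on each level by any PEO, and orient all other edges upward. The result is acyclic. A v-structure with two flat edges would contradict the PEO, and any other v-structure would contradict (L1). By (L2), all DAGs obtained in this way agree on the edges at $T$. By (C1), each flat edge takes both directions among them. Their common essential graph therefore leaves $F(\ell)$ undirected. ∎

### A.2 Proof of Lemma 1

(a) Apply (L1) repeatedly.

(b) Let $x$ be a highest node of $N(C)$ and let $y\in C$. Take a shortest path from $x$ to $y$ in $G[C\cup\{x\}]$ and prepend $s$. This path is induced and its first edge rises. Hence $y$ is above $x$.

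(c) Suppose the levels differ and $x$ has at least as many flat edges as $y$. Move $y$ to the level of $x$. No induced three-node path contains both nodes, and replacing $y$ by $x$ in such a path gives another one. So (L1) is preserved. The new flat edges are $xy$ and copies of the flat edges at $x$, so (L2) is preserved. The number of flat edges increases, contradicting optimality. ∎

### A.3 Proof of Proposition 2

For a start $(K,\pi)$ and a component $C'$ as in (1), an *extension* is a map on $K\cup C'$ that:

- equals $\pi$ on $K$;
- satisfies (L1) throughout $G[K\cup C']$ and (L2) at the nodes of $C'$;
- puts no node of $C'$ below a node of $N(C')$.

**A start and its extensions give a valid map.** Choose one extension for each $C'$. Consider an induced path $x-y-z$ with $x$ below $y$. If $y\in C'$, the path lies in $K\cup C'$. If $y\in K$, then $x\in K$, so again the path lies in a single set $K\cup C'$. Thus (L1) holds, and (L2) holds on $C$ by definition.

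By (C4), $K$ meets $C$. Since $C$ is connected, every $N(C')$ meets $K\cap C$. The combined map is therefore nonnegative on $C$, and it is positive there if the start is strict.

**Every valid map arises in this way.** Let $\ell$ be a map in the definition of $\alpha_C$. It satisfies (L1) throughout $G[N[C]]$, because the nodes of $N(C)$ have no lower neighbor there. Work in this graph. Begin with $K=N(C)$, and repeatedly add a lowest node $y$ among those adjacent to all of $K$.

We claim that no node of $K$ ever has a lower neighbor outside $K$. This holds initially. When $y$ is added, the claim for the current $K$ shows that no node of $K$ is above $y$. By (L1), a lower neighbor of $y$ outside $K$ would be adjacent to all of $K$. This contradicts the choice of $y$.

The final clique meets $C$ by (C4), so it is maximal in $G$. Suppose that $y\in C'$ is below $x\in N(C')$. A shortest path from $y$ to $x$ through $C'$ then contains a rising edge. By Lemma 1(a) its last edge rises, contradicting the claim. After an increasing relabeling of the levels, $\ell$ thus consists of a start and extensions. The start is strict if $\ell$ is positive on $C$.

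**The value of an extension.** Let $\phi$ be the largest number of flat edges meeting $C'$ in an extension. If $\pi$ is minimal on all of $N(C')$, then (L1) is vacuous at the nodes of $K$. In that case $\phi=\alpha_{C'}$.

Otherwise, let $s$ be a lowest node of $K$. Put $H=G[K\cup C']$, and let $C_1,C_2,\dots$ be the components of $H-N[s]$. Their neighborhoods are cliques by (C3). In any extension, some node of $N(C')$ is above $s$, and hence so is all of $C'$. Each $N(C_i)$ either equals $N(C')$ or meets $C'$, so it contains a node above $s$. By Lemma 1(b), $C_i$ is above $N(C_i)$. It follows that

$$\phi=\psi+\sum_i\beta_{C_i},$$

where $\psi$ is the maximum under the same conditions with the nodes of the sets $C_i$ deleted. Equality is attained by placing optimal maps for the $\beta_{C_i}$ above all other nodes.

The number $\beta_{C'}$ is the maximum over those extensions that put $C'$ above all of $K$. The same argument gives $\beta_{C'}=\psi^++\sum_i\beta_{C_i}$, where $\psi^+$ is $\psi$ with this extra restriction. Therefore

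$$\phi=\beta_{C'}+\psi-\psi^+.$$

Both $\psi$ and $\psi^+$ depend on $T$ only through $T\cap N[s]$. They can be computed by listing the weak orders of at most $\Delta+1$ nodes. Let $w$ be the number of flat edges of $\pi$ that meet $C$, plus all the corrections $\psi-\psi^+$. This gives (1). ∎

### A.4 Proof of Theorem 1

The cliques $K$ with $v\in N[K]$ form a subtree of the clique tree, as do those with $N(C)\subseteq K$. Hence states that agree along tree edges define one set $T$ and one pair $(\hat\alpha_C,\hat\beta_C)$ for each block.

Suppose all these states are admissible. Formula (1) is monotone in the values of smaller blocks. Induction on $|C|$ gives $\hat\alpha_C\ge\alpha_C$ and $\hat\beta_C\ge\beta_C$, so $u(G,T)\le\theta$. Conversely, if $u(G,T)\le\theta$, the true values form admissible states. Step 3 therefore finds the cheapest such $T$.

It remains to count the blocks $C\ne V$ with $S=N(C)\subseteq K$. If $C$ misses $K$, it is a component of $G-K$. There are at most $\omega\Delta$ such components.

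If $C$ meets $K$, it is the component of $G-S$ containing $K\setminus S$, so $S$ determines it. By definition, $C$ is a component of $G-K'$ for some maximal clique $K'$, and $S\subsetneq K'$ by (C4). The component $C^*$ of $G-S$ containing $K'\setminus S$ has $N(C^*)=S$. It differs from $C$, so it misses $K$ and is a component of $G-K$. This leaves at most $\omega\Delta$ possibilities for $S$.

Each clique thus has at most $2^{\omega(\Delta+1)}(m+1)^{4\omega\Delta+2}=n^{O(\omega\Delta)}$ states. Admissibility can be tested in time $\Delta^{O(\Delta)}n^{O(1)}$, and the bound follows. ∎

### A.5 Proof of Lemma 2

**Lower bound.** For a triple $J$ in layers $j$ and $j+1$, define $\ell_J$ by the following increasing sequence of levels.

1. One level holds $z_J$, its tail, $P_J$, and $p_{i,0},\dots,p_{i,a_i}$ for $i\in J$.
2. The next level holds $t_J$.
3. The next holds $(X_j\cup X_{j+1})\setminus P_J$. The remaining nodes of $Q_j\cup Q_{j+1}$ follow one at a time.
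4. The other layers follow in order of distance from these two. Each $X_{j'}$ takes one level and is followed by the nodes of $Q_{j'}$, one at a time.
5. All remaining nodes follow one at a time, with each path traversed away from the backbone.

Nodes on the first level have no lower neighbor. For every other node, the neighbors that are not above it form a clique. Each target is alone on its level. So $\ell_J$ is a level function, and counting gives $|F(\ell_J)|=u_0+\sum_{i\in J}a_i$.

**Upper bound.** Let $\ell$ be optimal. It has at least $\tau$ flat edges, so the tail of some triple $J$ contains one. We show that $F(\ell)\subseteq F(\ell_J)$.

By (L2) and Lemma 1(a), $t_J$ is above $z_J$. The backbone nodes outside $P_J\cup\{t_J\}$ form a connected set, and every node of $P_J\cup\{t_J\}$ has a neighbor in it. By Lemma 1(b), this set is above $P_J\cup\{t_J\}$.

Let $J$ occupy layers $j$ and $j+1$, and take $x\in B_{j+1}$ and $y\in B_{j+2}$. If $x\in P_J\cup\{t_J\}$, we have just seen that $y$ is above $x$. Otherwise this follows from the induced path $s-x-y$ with $s\in P_J\cap B_j$. By Lemma 1(a) and symmetry, all edges between layers other than the pair $j,j+1$ rise away from that pair. Hence every flat backbone edge is flat in $\ell_J$.

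Next let $y=z_{J'}$ with $J'\ne J$, or let $y=p_{i,0}$ with $i\notin J$. A highest backbone neighbor $x$ of $y$ lies outside $P_J\cup\{t_J\}$. The lower neighbors of $x$ include either all of $P_J$ or an entire layer. In both cases one of them is not adjacent to $y$, so $y$ is above $x$. The path hanging from $y$ then rises, and this gadget has no flat edge.

Finally, let $i\in J$ and $x\in S_i$. The path $p_{i,M+1},\dots,p_{i,0},x,z_J$, continued along the tail, is induced. Since the tail has a flat edge, no earlier edge rises in this direction. The levels are thus nondecreasing from $p_{i,0}$ outward. The edge into the first target rises, and so does every later edge. At most the first $a_i$ edges of this path are flat. ∎

### A.6 Proof of Theorem 2 and Corollary 1

The backbone is chordal, and each further node can be added with a clique as its neighborhood. So $G$ is a UCCG. Each item lies in at most four triples, which gives

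$$\Delta=O(hq+q^{h-1}),\qquad \omega=O(hq).$$

For the degree bound, take $h=2$ and $q=\lceil\sqrt{2k}\rceil$. For the clique bound, take $q=2$ and $h=\lceil\log_2(2k)\rceil$. In both cases $n=\nu^{O(1)}$.

Let $r_i\ge1$ be the number of triples containing $i$. Set $b=2M|\mathcal J|$ and $\theta=u_0+M$. The nodes of the sets $Q_j$ are free. For $a\in U_i$, the node $p_{i,a+1}$ costs $r_i(M-a)>0$. Every other node costs $b+1$.

An ordered clique $\mathbf x$ gives values $a_i$ and a set $T_{\mathbf x}=\{p_{i,a_i+1}\}_i$. Together with the free nodes, this set costs $b$ and attains $\theta$ by Lemma 2.

Conversely, suppose $c(T)\le b$ and $u(G,T)\le\theta$. Add the free nodes to $T$. By Lemma 2, every triple sums to at most $M$. Hence every item path has a target, and $a_i\in U_i$. Therefore

$$b\ge c(T)\ge\sum_ir_i(M-a_i)=\sum_{J\in\mathcal J}\Big(3M-\sum_{i\in J}a_i\Big)\ge b.\tag{2}$$

Equality holds throughout. Every triple sums to $M$, and the nodes of positive cost in $T$ form exactly one set $T_{\mathbf x}$. This proves Theorem 2.

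The first two claims of Corollary 1 follow directly, since $k$-Clique is W[1]-hard. For the third, note that $\omega=O(\log\nu)$. A running time of $n^{2^{o(\omega)}}$ would solve Clique in time $2^{\nu^{o(1)}}$, and hence CNF-SAT in time $2^{L^{o(1)}}$. ∎

### A.7 Proof of Theorem 3

We use the following theorem of Schnorr (1976). Suppose a polynomial has $s$ monomials, and a monomial divides the product of two of them only if it is one of those two. Then every monotone arithmetic circuit for the polynomial has at least $s-1$ additions. The passage from $(\min,+)$ circuits to arithmetic circuits follows Jerrum & Snir (1982).

Apply Theorem 2 to the complete graph on $\nu\ge2k$ nodes, obtaining $G,\theta,c$ and $b$. Take a pure dynamic program for $(G,\theta)$. Read $\min$ as addition, $+$ as multiplication, and $0$ as $1$. This gives a polynomial $f$. The original output is the least cost of a monomial of $f$, with variables counted with multiplicity.

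The support $T$ of every monomial satisfies $u(G,T)\le\theta$. To see this, evaluate the program with cost $0$ on $T$ and cost $1$ elsewhere.

At each $\min$ gate, keep only the inputs that attain the minimum under $c$. The resulting arithmetic circuit computes the part of $f$ of least cost, which is $b$. Set the variables of the free nodes to $1$. By (2), each remaining monomial is the product of the variables of some $T_{\mathbf x}$.

Every $T_{\mathbf x}$ occurs. Indeed, doubling all costs outside $T_{\mathbf x}$ leaves the optimum equal to $b$. A monomial attaining this optimum has original cost $b$ and contains no variable of positive cost outside $T_{\mathbf x}$.

Suppose $x_j\ne x'_j$ and $x_{j'}\ne x''_{j'}$. Then the node of $T_{\mathbf x}$ on the path of cell $(j,j')$ lies in neither $T_{\mathbf x'}$ nor $T_{\mathbf x''}$. Schnorr's condition therefore holds, and the circuit has at least

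$$\frac{\nu!}{(\nu-k)!}-1\ \ge\ (\nu/2)^k-1=n^{\Omega(k)}$$

gates. Take $k=\Theta(r^2)$ for the degree bound and $k=2^{\Theta(r)}$ for the clique bound. ∎

### A.8 Proof of Lemma 3

Write $W=W_0\cup W_1\cup W_2$. Let $Y$, $Z$ and $R$ collect the nodes $y_x$, the nodes $z_x$ and the sets $R_x$. When a set appears in a path below, it stands for any one of its nodes.

**Lower bound.** For a transversal $P$, define $\ell_P$ by the following table. The paths hanging from $X\setminus P$ rise away from $X$.

| Level | Nodes |
|---|---|
| $-2$ | $P$, its hanging paths, and the probes $p\notin T$ with $N(p)\subseteq P$ |
| $-1$ | $t$ |
| $0$ | $W$; the nodes $x,y_x,z_x$ for $x\notin P$; the sets $R_x$ for $x\in P$ |
| $1$ | $t_1,\dots,t_8$ and the remaining probes |
| $2$ | $y_x$ for $x\in P$ |
| $3$ | $z_x$ for $x\in P$; the sets $R_x$ for $x\notin P$ |

The lower neighbors of every node on level $0$ are exactly the clique $P\cup\{t\}$. For every other node above level $-2$, the neighbors that are not above it form a clique. No flat edge meets $T$. So $\ell_P$ is a level function. By symmetry within the classes, $|F(\ell_P)|=u_1+g(P)$ for a number $u_1$ that depends only on $q$.

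For the upper bound, let $\ell$ be optimal. We show that $F(\ell)\subseteq F(\ell_P)$ for some transversal $P$.

**Step 1: $W$ lies on one level.** By Lemma 1(c), $\ell$ is constant on each $W_i$ and on each $R_x$. The number of edges not inside $W$ is at most

$$(56q+11)\lambda+28q\lambda+\binom{40q+9}2+32q^2<96q\lambda<\lambda^2.$$

Every $\ell_P$ makes all edges inside $W$ flat. Separating $W_1$ or $W_2$ from $W_0$ loses $\lambda^2$ of them. So $W$ lies on one level, which we call $0$.

No $x\in X\cup\{t\}$ is above $0$, by the path $W_1-x-W_2$. Hence $\ell(t)<0$. No $y\in Y\cup Z\cup R\cup\{t_1,\dots,t_8\}$ is below $0$, by the path $y-W_0-W_1$. Hence $\ell(t_j)>0$.

Let $P=\{x\in X:\ell(x)<0\}$ and $n_j=|P\cap X_j|$. If $x\in X\setminus P$, then $t$ is below $x$. The path hanging from $x$ therefore rises. Every probe adjacent to $x$ is above $0$, and so it has no flat edge.

**Step 2: the nodes on level $0$.** Let $O$ be the set of nodes of $Y\cup Z\cup R$ on level $0$. For $x\in X_j$, we have three restrictions.

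- (i) If $x\in P$, then $z_x\notin O$, by the path $x-W_0-z_x$.
- (ii) At most one set $R_x$ of class $j$ lies in $O$, by the path $R_x-t_j-R_{x'}$.
- (iii) If $R_x\subseteq O$, then $0<\ell(y_x)<\ell(z_x)$, by the path $R_x-t_j-y_x-z_x$.

Thus class $j$ contributes at most $2q-n_j$ nodes to $O$, unless $R_x\subseteq O$ for some $x\in P\cap X_j$. In that case it contributes at most $2q-n_j+1$. Define the integer $\sigma\ge0$ and the number $\delta$ by

$$|O|=\sum_j\big(2q-n_j+\min\{n_j,1\}\big)-\sigma,\qquad \delta=\sigma+\tfrac12\sum_j|n_j-1|.$$

**Step 3: $\delta=0$.** The edges inside $W$ and inside the sets $R_x$ are flat both in $\ell$ and in the maps of the table, so we ignore them. Call another edge *major* if it meets $W$ or lies on a hanging path, and *minor* otherwise.

The number of flat major edges is at most

$$3\lambda(8q-|P|)+\lambda|O|+\tfrac72\lambda|P|=\lambda(40q+4-\delta).$$

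Here we used $\min\{n_j,1\}-n_j/2=(1-|n_j-1|)/2$. Each map of the table has exactly $\lambda(40q+4)$ flat major edges.

Flat minor edges lie in the subgraph on $X\cup Y\cup Z\cup R$ and the probes. This subgraph has maximum degree at most $44q$. Let $e_0$ be the number of edges inside $X\cup Y\cup Z$. Every other flat minor edge meets $P\cup(R\cap O)\cup(Y\setminus O)$. We have

$$|P|\le8+2\delta,\qquad |R\cap O|\le16,\qquad |Y\setminus O|\le16q-(|O|-16)\le16+2\delta.$$

So $\ell$ has at most $e_0+44q(40+4\delta)$ flat minor edges.

A map of the table puts all but $24$ nodes of $X\cup Y\cup Z$ on level $0$. It therefore has at least $e_0-44q\cdot24$ flat minor edges. Optimality of $\ell$ gives

$$10^4q\,\delta\le44q(64+4\delta),$$

so $\delta<1/2$. Since $2\delta$ is a nonnegative integer, $\delta=0$.

**Step 4: comparison with $\ell_P$.** Now $P$ is a transversal and $\sigma=0$. By Step 2, $O$ consists of the sets $R_x$ for $x\in P$ and the nodes $y_x,z_x$ for $x\notin P$. These are the same nodes as in $\ell_P$.

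In view of Step 1, only two kinds of edges could be flat in $\ell$ but not in $\ell_P$. The first is $y_xz_x$ with $x\in P$, which rises by (iii). The second joins $y_x$, with $x\in P$, to a set $R_{x'}$ of the same class. It rises because of the induced path $y_{x'}-y_x-R_{x'}$. Hence $F(\ell)\subseteq F(\ell_P)$. ∎

### A.9 Proof of Theorem 4

Color $\Gamma$ properly with four colors, greedily. Color $r$ owns the $q^2$ pairs in $X_{2r-1}\times X_{2r}$. Assign distinct pairs of color $r$ to the nodes of color $r$ and to the edges with no endpoint of color $r$. This is possible because $\nu+3\nu/2\le q^2$.

For each node $v$ of $\Gamma$, add a probe $p_v$ adjacent to its pair. For each edge $e$, add a probe $p_e$ adjacent to its own two pairs and to the pairs of its endpoints. The sets $N(p_e)$ are distinct transversals. Each pair is used by at most four probes, so each $x\in X$ is adjacent to at most $4q$ probes.

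Starting from $K$, every node can be added with a clique as its neighborhood. So $G$ is a UCCG. It has $O(q\lambda)=O(\nu)$ nodes and maximum degree $O(\lambda)=O(\sqrt\nu)$.

Let $b$ be the permitted size of the vertex cover. The nodes $t,t_1,\dots,t_8$ are free, each $p_v$ costs $1$, and every other node costs $b+1$. We may assume that $T$ contains the free nodes, so Lemma 3 applies to every affordable $T$.

If $P=N(p_e)$, then $g(P)=8+2|\{v\in e:p_v\notin T\}|$. Any other transversal contains the neighborhoods of at most four node probes and of no edge probe, so $g(P)\le8$. Hence $u(G,T)\le u_1+10$ if and only if $\{v:p_v\in T\}$ is a vertex cover. ∎

### A.10 Proof of Theorem 5

For $\gamma<1/2$, Theorem 1 gives time $2^{O(n^{2\gamma}\log n)}$. For $\gamma\ge1/2$, the algorithm of AhmadiTeshnizi et al. (2020) gives time $2^{O(n)}$.

The standard reductions turn a CNF formula of length $L$ into a Vertex Cover instance with maximum degree three and $O(L)$ nodes (Garey et al., 1976). Theorem 4 then gives an instance with $O(L)$ nodes and $\Delta=O(\sqrt L)$.

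Attach a path of free nodes so that $n=\Theta(L^{1/\rho})$ and $\Delta\le n^{\rho/2}\le n^\gamma$. When these nodes are targets, they carry no flat edge. Level functions restrict to the old graph, and they extend from it by letting the new path rise. The answer is therefore unchanged.

An algorithm with running time $O(2^{n^{\rho-\varepsilon}})$, where $0<\varepsilon<\rho$, would now decide the formula in time $2^{O(L^{1-\varepsilon/\rho})}$. This contradicts SH. ∎
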